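\documentclass[twoside,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\newcommand{\ket}[1]{| #1 \rangle}
\newcommand{\bracket}[2]{\langle #1 | #2 \rangle}
\newcommand{\lea}{\stackrel{+}{<}}
\newcommand{\E}{\mathbf{E}\,}
\newcommand{\xm}{x^{\otimes m}}

\begin{document}

\title{Quantum Kolmogorov Complexity of Multiple Copies by Counting Types}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short elementary proof of Vit\'anyi's bounds on the quantum
Kolmogorov complexity, based on classical descriptions, of $m$ copies
of a pure $n$-qubit state. Let $m,n \geq 1$ and $D=\binom{m+2^n-1}{m}$.
The largest complexity of such an $m$-fold copy is at least $\log D$
and at most $K(m,n)+2\log D+O(1)$. This implies the original theorem
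and lowers its coefficient $4$ to $2$. Both bounds come from sorting
the classical words of $m$ letters into $D$ classes according to
their letter counts. No universal density matrix, operator inequality,
or representation theory is used. The $2n$ upper bound and the
incompressibility theorem for a single state are obtained along the way.
\end{abstract}

\begin{IEEEkeywords}
Algorithmic information theory, quantum; incompressibility;
Kolmogorov complexity, quantum; method of types; multiple copies.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{A}{program} for a classical string can be run again and
again, so that $m$ copies of the string hold hardly more information
than one. For a pure quantum state the matter is less simple. A
classical program in general only approximates the state, and the
fidelity of a repeated approximation decays exponentially in the
number of repetitions. How many bits does it take to describe $m$
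copies? Vit\'anyi \cite{Vi01} gave upper and lower bounds for the
worst case. His proof goes through two other notions of quantum
complexity. Here we derive the bounds from the definition.

{\bf Quantum Kolmogorov Complexity:}
In \cite{Vi01} a description of a pure state $\ket{x}$ is a classical
program that outputs some state $\ket{z}$. It is charged its length
plus the negative logarithm of the fidelity between $\ket{z}$ and
$\ket{x}$, and $K(\ket{x})$ is the least charge. For integer arguments
$K$ denotes classical prefix complexity \cite{LV97}. Logarithms are
binary, and $\lea$ means inequality up to an additive constant that
depends only on the reference machines. Throughout, $m,n\geq 1$ and
\[
N=2^n, \qquad D=\binom{m+N-1}{m}.
\]
Write $\ket{\xm}$ for $\ket{x}^{\otimes m}$, and let $K^+_{m,n}$ be
the maximum of $K(\ket{\xm})$ over all pure $n$-qubit states
$\ket{x}$. The Multiples Theorem \cite[Theorem~6]{Vi01} states that
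\begin{equation}\label{eq.orig}
\begin{split}
\log D \leq K^+_{m,n} \lea {}& 4\,[K(m)+\log D]\\
 &+2\log\,[K(m)+\log D].
\end{split}
\end{equation}
Of the several theorems in \cite{Vi01} we regard this as the main one:
it extends the worst-case bounds from one copy to any number, and it is
the one whose proof imports a substantial theory. We prove it with the
smaller upper bound $K(m,n)+2\log D$. The same steps give the Upper
Bound and Incompressibility Theorems \cite[Theorems~3 and~5]{Vi01}.
We do not revisit the remaining results of that paper.

{\bf Counting Types:}
The amplitude of a classical word in $\ket{\xm}$ depends only on how
often each letter occurs in it. There are $D$ possible lists of counts,
called types. Some type carries weight at least $1/D$, and naming it
gives the upper bound. For a suitable random $\ket{x}$ each type
carries weight $1/D$ on average and distinct types do not interfere on
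average. Kraft's inequality then gives the lower bound.

{\bf Related Work:}
Three lines of earlier work bear on this argument.

{\bf Density Matrices:}
The only earlier proof of (\ref{eq.orig}) that we know is the one in
\cite{Vi01}, which combines results of G\'acs \cite{Ga01}. These
involve a universal semicomputable semi-density matrix $\mu$, two
complexities defined from it, operator monotonicity of the logarithm,
and irreducibility of the symmetric subspace under the unitary group.
The way back to $K$ is \cite[Theorem~8]{Ga01}. There a program
contains leading bits of the trace of $\mu$, uses them to find an
approximation of $\mu$, and selects one of its eigenvectors. This step
causes the coefficient $4$. We use none of these results, but we keep
two ideas. Selecting a heaviest basis vector comes from
\cite[Theorem~3]{Vi01} and recurs in \cite{Ga01}. Replacing the best
program by a sum over all programs, and averaging over the state,
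comes from \cite{Ga01}.

{\bf Qubit Descriptions:}
Berthiaume, van Dam, and Laplante \cite{BDL01} brought the symmetric
subspace and its basis of types into the subject, to compress copies
into a program made of qubits. Our upper bound selects a heaviest
vector in this explicit basis, which makes the eigenvectors of $\mu$
unnecessary.

{\bf Random States:}
Lemma~\ref{lem.random} is a form of a standard fact, usually proved
by Schur's lemma or by Gaussian moments; see
\cite[Proposition~6]{Ha13} and the discussion following it. We use
random phases and the familiar counting solution of Bayes' billiard
problem \cite{Ba63}. Arkhipov and Kuperberg \cite{AK12} relate the
many-letter version of that problem to bosonic states, and give both a
quantum and a classical proof. Thus the ingredients are known. Our
contribution is the direct proof of (\ref{eq.orig}) assembled from
them, and the improved upper bound.

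\section{Quantum Turing Machine Model}

We adopt the model of \cite{Vi01}. A machine has a classical binary
program $p$ of length $l(p)$ and an auxiliary input $y$. An output is a
pure state, not entangled with the rest of the machine. The primitive
rotation $R$ is by the angle $\theta$ with $\cos\theta=3/5$ and
$\sin\theta=4/5$. The reference machine $U$ is chosen to simulate every
machine of this kind exactly, given a fixed prefix to the program.
For each $y$ its halting programs form a prefix-free set, so they
satisfy Kraft's inequality
\begin{equation}\label{eq.kraft}
\sum_{p:\;U(p,y)\text{ halts}} 2^{-l(p)} \leq 1 .
\end{equation}

\begin{definition}
The {\em complexity} of a pure state $\ket{\psi}$ given $y$ is
\[
K(\ket{\psi}\mid y)=\min_p\,
\bigl\{\,l(p)+\lceil-\log|\bracket{z_p}{\psi}|^2\rceil\,\bigr\},
\]
where $p$ runs over the programs that halt with an output
$\ket{z_p}=U(p,y)$ in the Hilbert space of $\ket{\psi}$. We omit $y$
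when it is empty.
\end{definition}

We rely on the usual programming facts \cite{Be73,BV97,NC00}. A machine
can run any classical algorithm. It can also apply to a register a
classically computed list of gates, each of them $R$ or a reversible
classical gate. Every permutation of $\{0,1\}^L$ is realized by such a
list, computable from its table, with work bits that start and end at
$0$. The list does not depend on the contents of the register, so all
computation paths halt together and the register stays unentangled
with the rest.

We shall want the uniform superposition of a set of strings. If
programs may simply print algebraic amplitudes, as in \cite{Ga01} and
\cite[Remark~2]{Vi01}, that state is available exactly and the next
lemma is immediate. Its purpose is to cover the model with the single
rotation $R$ as well.

\begin{lemma}\label{lem.prep}
There is a machine that, given a list of a nonempty set
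$S\subseteq\{0,1\}^L$, outputs a state
$\ket{z}=\sum_{w\in S}z_w\ket{w}$ with $|\sum_{w\in S}z_w|^2>|S|/2$.
\end{lemma}

\begin{IEEEproof}
Let $q=\lfloor\log|S|\rfloor$, so that $|S|/2<2^q\leq|S|$. The number
$\theta/\pi$ is irrational, because $2\cos\theta=6/5$ is not an
algebraic integer. Hence $\sin 2k\theta$ comes arbitrarily close to $1$
for positive integers $k$, and some $k$ satisfies
\[
(\cos k\theta+\sin k\theta)^{2q}=(1+\sin 2k\theta)^q>|S|/2 .
\]
The machine finds such a $k$ by rational arithmetic, and applies $R^k$
to each of the first $q$ qubits of $\ket{0^L}$. The amplitudes now sum
to $(\cos k\theta+\sin k\theta)^q$. Finally it applies a permutation of
$\{0,1\}^L$ that maps the $2^q$ strings ending in $0^{L-q}$ into $S$.
This leaves the sum unchanged.
\end{IEEEproof}

Both devices in this proof are standard; see \cite{ADH97} for powers of
$R$ and \cite{CD96} for reversible relabeling of strings.

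\section{Classical Descriptions of Tensor Powers}

Regard an $n$-bit string as a letter $j\in\{0,\ldots,N-1\}$, and an
$mn$-bit string as a word of $m$ letters.

\begin{definition}
The {\em type} of a word is $t=(t_0,\ldots,t_{N-1})$, where $t_j$ counts
the occurrences of the letter $j$. Let $S_t$ be the set of words of
type $t$, and put
\[
\ket{e_t}=|S_t|^{-1/2}\sum_{w\in S_t}\ket{w}.
\]
\end{definition}

Write a type as a row of $t_0$ stars, a bar, $t_1$ stars, a bar, and so
on. This is a bijection between the types and the arrangements of $m$
stars and $N-1$ bars, so there are $D$ types. The sets $S_t$ are
disjoint, so the vectors $\ket{e_t}$ are orthonormal. If
$\ket{x}=\sum_j x_j\ket{j}$, then every word of type $t$ has amplitude
$\prod_j x_j^{t_j}$ in $\ket{\xm}$. Therefore
\begin{equation}\label{eq.types}
\ket{\xm}=\sum_t c_t\ket{e_t},
\qquad
c_t=|S_t|^{1/2}\prod_j x_j^{t_j},
\end{equation}
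and $\sum_t|c_t|^2=1$. Both bounds are read off from this expansion.

\subsection{Upper Bound on Complexity}

\begin{theorem}[Upper Bound]\label{theo.upper}
For all $m,n\geq1$ and every pure $n$-qubit state $\ket{x}$,
\begin{align*}
K(\ket{\xm}\mid m,n) &\lea 2\log D,\\
K(\ket{\xm}) &\lea K(m,n)+2\log D .
\end{align*}
\end{theorem}

\begin{IEEEproof}
Choose a type $t$ with $|c_t|^2\geq 1/D$, and let $\ket{z}$ be the state
of Lemma~\ref{lem.prep} for $S=S_t$. Then $|\bracket{z}{e_t}|^2>1/2$,
and $\bracket{z}{e_s}=0$ for $s\neq t$. By (\ref{eq.types}),
\[
|\bracket{z}{\xm}|^2=|c_t|^2\,|\bracket{z}{e_t}|^2>\frac{1}{2D}.
\]
Given $m$ and $n$, a fixed machine computes $D$, reads exactly
$\lceil\log D\rceil$ program bits giving the lexicographic rank of $t$,
lists $S_t$, and prepares $\ket{z}$. On $U$ the total charge is at most
$\lceil\log D\rceil+\lceil\log 2D\rceil+O(1)$. For the second inequality,
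put a shortest self-delimiting program for $(m,n)$ in front.
\end{IEEEproof}

For $m=1$ we have $D=N$, and the theorem gives $K(\ket{x}\mid n)\lea 2n$,
which is \cite[Theorem~3]{Vi01}.

\subsection{Incompressibility}

A random state is hard to describe as soon as no fixed state is close
to it on average.

\begin{theorem}[Incompressibility]\label{theo.inc}
Fix an auxiliary input $y$ and a number $d>0$. Let $\ket{\psi}$ be a
random pure state on a fixed number of qubits, such that
$\E|\bracket{z}{\psi}|^2\leq 1/d$ for every unit vector $\ket{z}$. Then
$K(\ket{\psi}\mid y)\geq\log d$ for some value of $\ket{\psi}$, and for
every $c\geq0$,
\[
\Pr\{K(\ket{\psi}\mid y)\geq\log d-c\}\geq 1-2^{-c}.
\]
\end{theorem}

\begin{IEEEproof}
Dropping the rounding in the definition of $K$, and bounding a maximum
by a sum, we get
\[
2^{-K(\ket{\psi}\mid y)}\leq\sum_p 2^{-l(p)}|\bracket{z_p}{\psi}|^2 .
\]
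By the hypothesis and (\ref{eq.kraft}), the right side has expectation
at most $1/d$. So the left side is at most $1/d$ for some value of
$\ket{\psi}$. By Markov's inequality it exceeds $2^c/d$ with probability
at most $2^{-c}$.
\end{IEEEproof}

The next corollary is \cite[Theorem~5]{Vi01}, together with the claim
about arbitrary bases in its proof.

\begin{corollary}
Let the $n$-qubit state $\ket{x}$ be uniformly distributed, either on
the unit sphere or on any orthonormal basis. For $c\geq0$ we have
$K(\ket{x}\mid n)\geq n-c$ with probability at least $1-2^{-c}$.
\end{corollary}

\begin{IEEEproof}
Apply Theorem~\ref{theo.inc} with $d=N$. On a basis,
$\E|\bracket{z}{x}|^2=1/N$ by Parseval's identity. On the sphere this
expectation is the same for all unit vectors $\ket{z}$, and it sums to
$1$ as $\ket{z}$ runs through an orthonormal basis, so again it
is $1/N$.
\end{IEEEproof}

\subsection{Multiple Copies}

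It remains to find a random $m$-fold copy to which
Theorem~\ref{theo.inc} applies with $d=D$.

\begin{lemma}\label{lem.random}
There is a random pure $n$-qubit state $\ket{x}$ such that
$\E|\bracket{z}{\xm}|^2\leq 1/D$ for every unit vector $\ket{z}$.
\end{lemma}

\begin{IEEEproof}
Drop $N-1$ bars independently and uniformly on $[0,1]$. They cut it into
intervals of lengths $a_0,\ldots,a_{N-1}$, from left to right. Take
$\omega_0,\ldots,\omega_{N-1}$ uniform on the complex unit circle,
independent of each other and of the bars, and put
\[
\ket{x}=\sum_j\omega_j\sqrt{a_j}\,\ket{j}.
\]

Now drop $m$ stars on $[0,1]$, again independently and uniformly. Given
the bars, the probability that interval $j$ receives $t_j$ stars for
every $j$ is $|S_t|\prod_j a_j^{t_j}$, which by (\ref{eq.types}) equals
$|c_t|^2$. Hence $\E|c_t|^2$ is the probability that the stars and bars,
read from left to right, form the arrangement belonging to $t$. All
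$m+N-1$ points are independent and uniform, so the $D$ arrangements are
equally likely. Thus $\E|c_t|^2=1/D$.

For $s\neq t$, the product $c_s\overline{c_t}$ is a bounded function of
the bars times $\prod_j\omega_j^{s_j-t_j}$. Some exponent is nonzero, so
$\E c_s\overline{c_t}=0$. Expanding the square and using the
orthonormality of the $\ket{e_t}$, we obtain
\[
\E|\bracket{z}{\xm}|^2=\frac1D\sum_t|\bracket{z}{e_t}|^2\leq\frac1D ,
\]
as required.
\end{IEEEproof}

\begin{theorem}[Multiples]\label{theo.mult}
For all $m,n\geq1$,
\[
\log D\leq K^+_{m,n}\lea K(m,n)+2\log D .
\]
In particular, (\ref{eq.orig}) holds.
\end{theorem}

\begin{IEEEproof}
The upper bound is Theorem~\ref{theo.upper}. For the lower bound apply
Theorem~\ref{theo.inc}, with $d=D$ and $y$ empty, to the state
$\ket{\xm}$ of Lemma~\ref{lem.random}.

To deduce (\ref{eq.orig}), write $n$ in unary to get
$K(m,n)\lea K(m)+n$. The $N$ constant words have distinct types, so
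$1\leq n\leq\log D$. Hence $K^+_{m,n}\lea K(m)+3\log D$, which is at most
the right side of (\ref{eq.orig}).
\end{IEEEproof}

\begin{remark}
The lower bound loses no additive constant, and it uses nothing about
$U$ except (\ref{eq.kraft}). It therefore holds for every prefix-free
assignment of states to programs, computable or not, and with any fixed
auxiliary input.
\end{remark}

\begin{remark}
G\'acs \cite[Theorem~1]{Ga01}, working with programs that print
amplitudes, shows that for all large $n$ some $n$-qubit state has
complexity greater than $2n-2\log n$ given $n$. In that formulation the
case $m=1$ thus rules out any constant coefficient smaller than $2$ in
Theorem~\ref{theo.mult}. This result is not used in the proofs above.
\end{remark}

\end{document}
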